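\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ord}{\mathrm{ord}\,}

\begin{document}

\title{Turbo codes: the smallest no-error phase.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst recursive turbo code. Consider the rate $1/3$ code built from two copies of a binary recursive convolutional encoder and a uniformly random permutation, on a memoryless symmetric channel with Bhattacharyya parameter $z$. We prove that, whatever the encoder, the bit error probability of optimal decoding vanishes with the block length if $z\le 1/2$. The bound is sharp: the accumulators $1/(1+x^m)$ fail for every $z>1/2$. All other recursive encoders succeed up to an absolute constant $z_1>1/2$. For the iterative algorithm we obtain weaker bounds, again independent of the encoder: $z\le 3-2\sqrt2$ in general, and $z\le 4/9$ on the erasure channel.
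\end{abstract}

\section{Introduction.}

A turbo code \cite{Berrou} consists of two convolutional codes joined by a permutation. It can be seen as a pair of disordered spin chains \cite{MS}. If the convolutional encoder is recursive, the system has a no-error phase at low noise.

In Ref.~\cite{M} Montanari computed the local stability threshold of this phase for arbitrary generating polynomials. For the simplest encoder, the accumulator, he found the noise variance $w^2_{loc}=1/\log 4$ on the gaussian channel. As he stressed, the calculation limits the no-error phase from one side only. It takes into account the excitations with two flipped input bits, and larger excitations may destroy the phase earlier. How much earlier can this happen? Nothing in the calculation excludes a sequence of encoders whose no-error phases shrink to a point.

Later work gives sufficient conditions for one encoder at a time. Jin and McEliece \cite{JM} proved that each fixed recursive encoder has a positive threshold. They use bounds on weight enumerators, going back to Kahale and Urbanke \cite{KU}, whose constants depend on the encoder. For a given encoder, numerical thresholds can be obtained from the weight spectrum \cite{DJM,STU} or, for iterative decoding, from density evolution \cite{RU}. Sharp comparisons between channels are also available: see Ref.~\cite{Bhat} for codes which achieve capacity on the erasure channel. We know of no earlier positive lower bound on the threshold which holds for all recursive encoders, under either optimal or iterative decoding.

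In this paper we find the best such bound for optimal decoding. Throughout, the code is binary, has two chains, and uses a uniformly random permutation. On the gaussian channel at rate $1/3$ the result is
\begin{equation}\label{main}
\min_{\text{recursive encoders}} w_c^2=\frac{1}{\log 4},
\end{equation}
where $w_c^2$ is the true boundary of the no-error phase. Thus the \emph{local} threshold of the simplest model is a \emph{global} guarantee for every recursive model. The reason is an inequality for a single chain: among recursive encoders, the input-output weight enumerator of the accumulator has the largest growth rate. We also show that the minimum in (\ref{main}) is isolated. Finally we give a uniform bound for the iterative algorithm, which we do not claim to be sharp.

Let us define the model. Take two coprime polynomials $g_1,g_2$ over $\Z_2$ with $g_1(0)=g_2(0)=1$. Let $r$ be the larger of their degrees, and expand
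\[
S(x)=\frac{g_2(x)}{g_1(x)}=\sum_{j\ge0}S_jx^j=x^{\tau_0}+x^{\tau_1}+\cdots,\qquad 0=\tau_0<\tau_1<\cdots .
\]
The encoder is \emph{recursive} if $S$ is not a polynomial. It is an \emph{accumulator} if $S=1/(1+x^m)$ for some $m\ge1$. For $u\in\Z_2^N$ put $(Su)_i=\sum_{j=1}^iS_{i-j}u_j\in\Z_2$, $1\le i\le N$, and write $|u|$ for the Hamming weight. Let $\rho$ be a uniform permutation of $\{1,\dots,N\}$ and $u^\rho_i=u_{\rho(i)}$. The Gibbs measure is
\begin{equation}\label{model}
{\cal P}(u)=\frac{e^{-\beta\Delta(u)}}{Z},\qquad
\Delta(u)=2\sum_{i=1}^N\left[J_iu_i+h^{(1)}_i(Su)_i+h^{(2)}_i(Su^\rho)_i\right].
\end{equation}
This is the model of Ref.~\cite{M}, with $\epsilon_i=(-1)^{u_i}$ on the first chain and with the two couplings acting on $\epsilon_i$ merged into $J_i$. The couplings take values in $(-\infty,+\infty]$, with $\infty\cdot0=0$. They are independent of each other and of $\rho$. The $J$'s share one law and the $h$'s another. We fix $0<s\le\beta$ and define
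\begin{equation}\label{yz}
y=\E e^{-2sJ},\qquad z=\E e^{-2sh},\qquad \theta=\frac{2yz}{1-z}.
\end{equation}
\emph{We always assume $0<y,z<1$.} The order parameter is
\[
p_N=\frac1N\,\E\sum_u{\cal P}(u)\,|u| ,
\]
and the no-error phase is the region where $p_N\to0$.

By the \emph{channel case} we mean the following choice: $\beta=1$, $s=1/2$, and $2J$, $2h$ are the log-likelihood ratios of two binary-input memoryless symmetric channels when $0$ is sent. Then $y,z$ are their Bhattacharyya parameters and ${\cal P}$ is the posterior distribution. The bit error probability $P_b$ of optimal decoding satisfies $P_b\le p_N\le2P_b$. The inequality $\theta<1$ is the local stability condition of Ref.~\cite{M} for $S=1/(1+x)$. If all bits go through the same channel, then $y=z$, and $\theta\le1$ means $z\le1/2$. For gaussian noise of variance $w^2$ one has $z=e^{-1/(2w^2)}$.

Section \ref{chain} proves the inequality for a single chain, and Section \ref{phase} deduces the threshold from it. In Section \ref{minimal} we count minimal excitations and show that only the accumulators are extremal. The same count is applied to the iterative algorithm in Section \ref{algo}. Section \ref{concl} lists what remains open. Appendix \ref{appA} contains three elementary lemmas, Appendix \ref{appB} the converse for accumulators, and Appendix \ref{appC} the large $N$ limit of the algorithm.

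\section{An extremal inequality for a single chain.}
\label{chain}

For $0<t\le1$ and $b\in\Z_2^N$ consider the partition function
\[
W_N(t;b)=\sum_{u\in\Z_2^N}t^{|u|}z^{|Su+b|}.
\]
For $b=0$ it is the input-output weight enumerator of the encoder. If moreover $S=1/(1+x)$, it is computed by the transfer matrix $\left(\begin{smallmatrix}1&tz\\ t&z\end{smallmatrix}\right)$. It then grows as $\lambda^N$, where $\lambda=\lambda(t)>1$ solves
\begin{equation}\label{lambda}
(\lambda-1)(\lambda-z)=zt^2 .
\end{equation}
For a general encoder let $d_n=\#\{l:\tau_l<n\}$ and
\[
D_N=\sum_{n=1}^Nz^{d_n}=\sum_{|u|=1}z^{|Su|}.
\]
For $j>r$ the coefficient $S_j$ is a linear function of the preceding $r$ coefficients. A recursive $S$ therefore has no $r$ consecutive zeros, so $\tau_{l+1}-\tau_l\le r$ and
\begin{equation}\label{Dbound}
D_N\le\frac{rz}{1-z}\qquad\text{for a recursive encoder.}
\end{equation}

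\begin{theorem}\label{T1}
For every encoder, every $N$, every $b$ and every $0<t\le1$,
\[
W_N(t;b)\le\lambda(t)^N\,e^{tD_N}.
\]
\end{theorem}

We shall add the sites one at a time. Output $n$ depends on the earlier inputs $u_{n-\tau_1},u_{n-\tau_2},\dots$, and the $k$-th of these has so far affected exactly $k$ outputs. The next lemma, proved in Appendix \ref{appA}, shows that this fact alone limits the bias of their sum. Define
\[
\varphi(R)=z\,\frac{R+t}{1+tR},\qquad R_0=0,\qquad R_{m+1}=\varphi(R_m).
\]

\begin{lemma}\label{parity}
Let $f:\Z_2^m\to(0,\infty)$. Suppose that, for each $k$, flipping the $k$-th coordinate multiplies $f$ by a factor in $[z^k,z^{-k}]$. For $c\in\Z_2$ let $F^c$ be the sum of $t^{|v|}f(v)$ over the $v$ with $|v|\equiv c \pmod 2$. Then $F^{c+1}\ge R_mF^c$ for both values of $c$.
\end{lemma}

\noindent{\it Proof of Theorem \ref{T1}.}
Let $W_n$ be the partition function of the first $n$ sites, with $W_0=1$. Put $m=d_n-1$. Then
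\[
(Su+b)_n=u_n+\pi,\qquad \pi=b_n+\sum_{k=1}^m u_{n-\tau_k}.
\]
The sum over $u_n$ gives a factor $1+tz$ if $\pi=0$, and a factor $t+z\le 1+tz$ if $\pi=1$.

Among the first $n-1$ outputs, flipping $u_{n-\tau_k}$ changes those at the sites $n-\tau_k+\tau_l$, $0\le l<k$. Fix the inputs before site $n$ which do not occur in $\pi$, and apply Lemma \ref{parity} to $v_k=u_{n-\tau_k}$. Then sum over the fixed inputs. It follows that the part of $W_{n-1}$ with $\pi=1$ is at least $R_m$ times the part with $\pi=0$. Hence
\[
\frac{W_n}{W_{n-1}}\le\psi(R_m),\qquad \psi(R)=\frac{1+tz+R(t+z)}{1+R}.
\]
Let $R_*=zt/(\lambda-z)$. By (\ref{lambda}) we have $1+tR_*=\lambda$, and by definition $z(R_*+t)=\lambda R_*$. Thus $\varphi(R_*)=R_*$ and $\psi(R_*)=\lambda$. On $[0,\infty)$ we have $0\le\varphi'\le z$ and $|\psi'|\le1-z$. Consequently $|R_*-R_m|\le z^mR_*\le tz^{m+1}/(1-z)$, and
\[
\psi(R_m)\le\lambda+tz^{d_n}\le\lambda\exp(tz^{d_n}).
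\]
Multiplying over $n$ proves the theorem. $\square$

\section{The no-error phase of a general encoder.}
\label{phase}

\begin{theorem}\label{T2}
If $\theta<1$, there is a constant $C$, depending only on $y$ and $z$, such that for every encoder and every $N$
\begin{equation}\label{pbound}
p_N\le C\left(\frac1N+\frac{D_N^2}{N^2}\right).
\end{equation}
If $\theta\le1$, then $p_N\to0$ for every recursive encoder.
\end{theorem}

By (\ref{Dbound}), when $\theta<1$ we have $p_N=O(1/N)$ uniformly over the recursive encoders with $r\le\sqrt N$.

\medskip
\noindent{\it Proof of Theorem \ref{T2}.}
We start from the usual union bound. Since $Z\ge1$, we have ${\cal P}(u)\le\min(1,e^{-\beta\Delta(u)})\le e^{-s\Delta(u)}$. Averaging over the couplings and over $\rho$ gives
\begin{equation}\label{Tk}
\E\,{\cal P}(|u|=k)\le T_k\equiv y^ka_k^2\Big/\binom Nk,\qquad a_k=\sum_{|u|=k}z^{|Su|}.
\end{equation}
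For $1\le k\le N/2$ put $\alpha=k/N$ and choose $t\in(0,1]$ by
\begin{equation}\label{tchoice}
t^2=\frac{y\alpha}{1-\alpha}.
\end{equation}
We use $a_k\le t^{-k}W_N(t;0)$ and the Stirling estimate $\binom Nk\alpha^k(1-\alpha)^{N-k}\ge(8k)^{-1/2}$. They yield
\begin{equation}\label{TW}
T_k\le\sqrt{8k}\,(1-\alpha)^N\,W_N(t;0)^2 .
\end{equation}
Equations (\ref{lambda}) and (\ref{tchoice}) give the identity
\[
(1-\alpha)\lambda^2=1-\alpha+\alpha\,\theta(\alpha),\qquad
\theta(\alpha)\equiv yz\,\frac{\lambda+1}{\lambda-z}.
\]
Here $\lambda$ increases strictly with $\alpha$ and tends to $1$ as $\alpha\to0$. So $\theta(\alpha)$ is strictly decreasing, and $\theta(0^+)$ is exactly the stability parameter $\theta$. Theorem \ref{T1} now gives
\begin{equation}\label{Uk}
T_k\le U_k\equiv\sqrt{8k}\,\exp\{-(1-\theta(\alpha))k+2tD_N\},\qquad T_{N-k}\le y^{N-2k}U_k .
\end{equation}
The second inequality follows in the same way from $a_{N-k}\le t^{-k}W_N(t;S{\bf 1})$, where ${\bf 1}=(1,\dots,1)$. Also $T_N\le y^N$.

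Suppose $\theta<1$. Put $c=\min\{(1-\theta)/2,\log(1/y)\}$ and $k_0=2D_N^2/(c^2N)$. Since $t^2\le2k/N$, we have $2tD_N\le ck+ck_0$. The preceding bounds therefore give
\[
T_k\le\sqrt{8k}\,e^{-c(k-k_0)}\qquad\text{for all }1\le k\le N .
\]
We use this only for $k>2k_0$, and obtain $Np_N\le2k_0+\sum_{k\ge1}k\sqrt{8k}\,e^{-ck/2}$. This is (\ref{pbound}).

For the boundary case let $H$ be the binary entropy in nats. Suppose that the encoder is recursive and that $\alpha_0\in(0,1/2)$ satisfies
\begin{equation}\label{alpha0}
\theta(\alpha_0)<1,\qquad y^{1-\alpha_0}e^{H(\alpha_0)}<1 .
\end{equation}
Then, whatever the value of $\theta$,
\begin{equation}\label{large}
\sum_{k\ge\alpha_0N}T_k\longrightarrow0 .
\end{equation}
Indeed, for $\alpha_0N\le k\le(1-\alpha_0)N$ the terms are exponentially small in $N$ by (\ref{Uk}) and (\ref{Dbound}). For larger $k$ they are so because $T_k\le y^k\binom Nk$. If $\theta\le1$, every sufficiently small $\alpha_0$ satisfies (\ref{alpha0}), and hence $p_N\to0$. $\square$

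\medskip
The condition $\theta\le1$ cannot be weakened for any pair of channels.

\begin{theorem}\label{T3}
In the channel case, if $\theta>1$ and the encoder is an accumulator, then $\liminf_{N\to\infty}P_b>0$.
\end{theorem}

This is the instability predicted in Ref.~\cite{M}. Converses of this type are known for cycle codes on the binary symmetric channel \cite{DZ} and for LDPC ensembles \cite{LU}. Our ensemble is different, so we give a proof in Appendix \ref{appB}.

Let us apply these results to the models of Ref.~\cite{M} on the gaussian channel.
\begin{enumerate}
\item[(a)] For $S=1/(1+x)$ the no-error phase is exactly $w^2\le1/\log4$.
\item[(b)] For every other recursive encoder it contains this interval. This proves (\ref{main}).
\item[(c)] If $S$ is a polynomial with $d$ terms, then $D_N/N\to z^d$. For $w^2<1/\log4$ the error floor is therefore at most $Cz^{2d}$, with $C$ independent of $S$.
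\end{enumerate}

\section{The minimal excitations.}
\label{minimal}

To go further we must control the excitations with more than two flipped inputs, uniformly in the encoder. We work on the infinite chain. Each site $i\in\Z$ carries an input bond $(i,1)$ and an output bond $(i,2)$. To these we attach the Laurent polynomials
\[
\chi(i,1)=x^ig_2(x),\qquad\chi(i,2)=x^ig_1(x).
\]
An \emph{excitation} is a finite nonempty set $C$ of bonds with $\sum_{e\in C}\chi(e)=0$. Equivalently, it is the support of a nonzero pair $(u,Su)$ of Laurent polynomials. These pairs are the $(g_1G,g_2G)$ with $G$ a nonzero Laurent polynomial. An excitation is \emph{minimal} if it contains no other. Every excitation is a disjoint union of minimal ones.

For a finite set $C$ of bonds, let $k(C)$ and $j(C)$ count its input and output bonds. If the encoder is recursive, every excitation has $k(C)\ge2$. Put $e_0=(0,1)$ and
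\[
M(t,z)=\sum_{C\ni e_0,\ C\text{ minimal}}t^{k(C)-1}z^{j(C)} .
\]
We shall bound this series by attaching disjoint events to its terms. Easo, Severo and Tassion \cite{EST} used the same device, with Harris' inequality, to count minimal cutsets of graphs. Here the events come from linear algebra.

For a set $A$ of bonds let $V(A)$ be the $\Z_2$-span of $\{\chi(e):e\in A\}$. The \emph{order} of a nonzero Laurent polynomial is its lowest exponent; thus $\chi(i,1)$ and $\chi(i,2)$ have order $i$. Let $\ord V$ be the set of orders of the nonzero elements of a space $V$. In finite dimension $|\ord V|=\dim V$, by Gaussian elimination. A set $I$ of sites is \emph{free for} $A$ if $I\cap\ord V(A)=\varnothing$.

Fix $\xi,\zeta>0$ with $\nu\equiv1-\xi-\zeta>0$. Let the random set $E$ contain each input bond with probability $\xi$ and each output bond with probability $\zeta$, independently. The following lemma is proved in Appendix \ref{appA}.

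\begin{lemma}\label{free}
Let $I$ be a finite set of sites and $A$ a set of bonds located at sites of $I$. Then
\[
\Pb(I\text{ is free for }E\setminus A)\ge\frac{\nu^{|I|}}{(1-\xi)^{k(A)}(1-\zeta)^{j(A)}} .
\]
\end{lemma}

\begin{theorem}\label{T4}
For every encoder,
\[
M\left(\frac{\xi\nu}{1-\xi},\frac{\zeta\nu}{1-\zeta}\right)\le1-\xi .
\]
In particular $M(z_0,z_0)\le1/\sqrt2$ for $z_0=3-2\sqrt2$.
\end{theorem}

\noindent{\it Proof of Theorem \ref{T4}.}
Let $C\ni e_0$ be minimal. Then $I=\ord V(C)$ has $|C|-1$ elements, and it contains the sites of all the bonds of $C$. Let ${\cal F}_C$ be the event that $C\setminus\{e_0\}\subset E$ and $I$ is free for $E\setminus C$. The two conditions are independent. By Lemma \ref{free},
\[
\Pb({\cal F}_C)\ge\frac1{1-\xi}\left(\frac{\xi\nu}{1-\xi}\right)^{k(C)-1}\left(\frac{\zeta\nu}{1-\zeta}\right)^{j(C)} .
\]
It suffices to show that these events are disjoint. On ${\cal F}_C$ we have $V(C)\cap V(E\setminus C)=\{0\}$, because the two spaces have no order in common. Suppose that ${\cal F}_{C'}$ also occurs. Then
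\[
\sum_{e\in C'\cap C}\chi(e)=\sum_{e\in C'\setminus C}\chi(e)
\]
belongs to both spaces, and so vanishes. The set $C\cap C'$ contains $e_0$ and is therefore an excitation. Minimality gives $C=C\cap C'=C'$. The last assertion is the case $\xi=\zeta=1-1/\sqrt2$. $\square$

\medskip
Let $M_2(z)$ be the coefficient of $t$ in $M(t,z)$. It counts the pair excitations of Ref.~\cite{M}. We need one more fact from Appendix \ref{appA}.

\begin{lemma}\label{pairs}
If the encoder is recursive and is not an accumulator, then $M_2(z)\le2z^2+2z^2/(1-z)$.
\end{lemma}

\begin{theorem}\label{T5}
There is an absolute constant $z_1>1/2$ with the following property. If $y,z\le z_1$, then $p_N\to0$ for every recursive encoder which is not an accumulator.
\end{theorem}

\noindent{\it Proof of Theorem \ref{T5}.}
The bound $T_k$ increases with $y$ and $z$, so we may take $y=z\in[0.5,0.51]$. Lemma \ref{pairs} gives $zM_2(z)\le0.81$. Theorem \ref{T4} with $\xi=1/20$ and $\zeta=7/10$ gives $M(1/76,7/12)\le1$. Hence
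\[
M(t,z)\le M_2(z)\,t+(76t)^2\qquad\text{for }t\le1/76 .
\]
Take $t$ as in (\ref{tchoice}). It follows that there is an absolute constant $\alpha_0\in(0,0.1)$ such that
\begin{equation}\label{small}
tM(t,z)\le0.9\,\alpha\qquad\text{for }0<\alpha\le\alpha_0 .
\end{equation}

Given $u\in\Z_2^N$, there is a unique $G$ supported on $[1,N]$ such that $(g_1G,g_2G)$ agrees with $(u,Su)$ on $[1,N]$. This pair is supported on $[1,N+r]$. Decomposing it into minimal excitations, we get
\[
W_N(t;0)\le(tz)^{-r}\prod_C\left(1+t^{k(C)}z^{j(C)}\right)\le(tz)^{-r}\exp\left\{\tfrac12(N+r)\,tM(t,z)\right\}.
\]
The product runs over the minimal excitations located in $[1,N+r]$. The factor $\frac12$ appears because each of them has at least two input bonds. Insert this bound and (\ref{small}) in (\ref{TW}), and use $(tz)^{-2}\le8N$. The result is
\[
T_k\le\sqrt{8k}\,(8eN)^r\,e^{-k/10}\qquad\text{for }1\le k\le\alpha_0N .
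\]
So the sum of $T_k$ over $\sqrt N\le k\le\alpha_0N$ tends to zero.

The second condition in (\ref{alpha0}) holds because $\alpha_0<0.1$ and $y\le0.51$. The first holds at $y=z=1/2$, and it does not involve the encoder. By continuity it also holds at $y=z=z_1$, for some absolute $z_1\in(0.5,0.51]$. Then (\ref{large}) applies, and $p_N\le N^{-1/2}+\sum_{k\ge\sqrt N}T_k\to0$. $\square$

\section{A uniform bound for the decoding algorithm.}
\label{algo}

In this Section we are in the channel case. Suppose the bonds of a chain have weights $X_e\ge0$, and write $X(C)=\prod_{e\in C}X_e$. The \emph{extrinsic ratio} at site $i$ is
\begin{equation}\label{ext}
\sum_{C\ni(i,1)}X\big(C\setminus\{(i,1)\}\big)\Big/\sum_{C\not\ni(i,1)}X(C).
\end{equation}
On a finite chain, $C$ runs over the supports of the pairs $(u,Su)$, $u\in\Z_2^N$.

Turbo decoding starts from the messages $Y_i^{(1)}(0)=Y_i^{(2)}(0)=1$. At time $n$ the input bond at site $i$ is given the weight
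\[
e^{-2J_i}\,Y^{(2)}_{\rho^{-1}(i)}(n)\ \text{ on chain 1},\qquad
e^{-2J_{\rho(i)}}\,Y^{(1)}_{\rho(i)}(n)\ \text{ on chain 2}.
\]
The output bond at site $i$ of chain $a$ has weight $e^{-2h_i^{(a)}}$. The new message $Y_i^{(a)}(n+1)$ is the ratio (\ref{ext}) on chain $a$. We count bit $i$ as wrong at time $n$ if $e^{-2J_i}Y_i^{(1)}(n)Y^{(2)}_{\rho^{-1}(i)}(n)\ge1$. Let $P_b(N,n)$ be the expected fraction of wrong bits.

\begin{theorem}\label{T6}
Fix any recursive encoder, in the channel case.
\begin{enumerate}
\item[(i)] If $y,z\le3-2\sqrt2$, then $\limsup_{N\to\infty}P_b(N,n)\le2^{-n}$ for every $n$.
\item[(ii)] For erasure channels with $y,z\le4/9$, we have $\limsup_{N\to\infty}P_b(N,n)\le(224/225)^{2n}$ for every $n$.
\end{enumerate}
\end{theorem}

The limit $N\to\infty$ is described by the mean field equation of Ref.~\cite{M}, now called density evolution \cite{RU}. We need it for the algorithm without windows, and prove it in that form in Appendix \ref{appC}. On the infinite chain, let $Y_L$ be the ratio (\ref{ext}) at site $0$ when $C$ runs over the empty set and the excitations located in $[-L,L]$.

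\begin{lemma}\label{DE}
There are nonnegative random variables $Y(n)$, with $Y(0)=1$, with the following two properties. First, $Y(n+1)$ is distributed as the almost sure limit of $Y_L$ for independent bond weights. Here the output weights are distributed as $e^{-2h}$, and the input weights as the product of independent variables $e^{-2J}$ and $Y(n)$. Second, for uniform $i$ the triple $\big(e^{-2J_i},Y_i^{(1)}(n),Y^{(2)}_{\rho^{-1}(i)}(n)\big)$ converges in law to three independent variables, distributed as $e^{-2J}$, $Y(n)$ and $Y(n)$.
\end{lemma}

\noindent{\it Proof of Theorem \ref{T6}.}
Put $B_n=\E\sqrt{Y(n)}$. Lemma \ref{DE} and Markov's inequality give $\limsup_NP_b(N,n)\le yB_n^2$.

(i) An excitation containing $e_0$ is the disjoint union of a minimal excitation containing $e_0$ and of a set counted in the denominator of (\ref{ext}). Therefore
\[
Y_L\le\sum_{C\ni e_0,\ C\text{ minimal}}X(C\setminus\{e_0\}).
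\]
Subadditivity of the square root and independence give $B_{n+1}\le M(yB_n,z)$. Every term of $M$ contains a factor $t$, since the encoder is recursive. So $B_n\le1$ implies $B_{n+1}\le B_nM(z_0,z_0)\le B_n/\sqrt2$. Hence $B_n\le2^{-n/2}$.

(ii) Now all weights and messages are $0$ or $1$. Let $E$ be the set of bonds of weight $1$. We get $B_{n+1}=\Phi(yB_n,z)$, where
\[
\Phi(\xi,\zeta)=\Pb\big(\chi(e_0)\in V(E\setminus\{e_0\})\big)
\]
is increasing in both arguments. To bound $\Phi$ for $\xi+\zeta<1$, put $I_m=\{\tau_0,\dots,\tau_m\}$ and $A_m=\{e_0\}\cup(I_m\times\{2\})$. Let ${\cal G}_m$ be the event that
\[
(\tau_l,2)\in E\text{ for all }l<m,\qquad(\tau_m,2)\notin E,\qquad I_m\text{ is free for }E\setminus A_m .
\]
These events are disjoint for $m=0,1,\dots$. The $m+1$ polynomials
\[
\chi(\tau_l,2)\quad(l<m),\qquad\chi(e_0)+\sum_{l<m}\chi(\tau_l,2)=g_1(x)\sum_{l\ge m}x^{\tau_l}
\]
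have the distinct orders $\tau_0,\dots,\tau_m$. On ${\cal G}_m$ they are thus linearly independent modulo $V(E\setminus A_m)$, which implies $\chi(e_0)\notin V(E\setminus\{e_0\})$. Lemma \ref{free} gives
\[
1-\Phi(\xi,\zeta)\ge\sum_{m\ge0}\Pb({\cal G}_m)\ge\frac\nu{1-\xi}\sum_{m\ge0}\left(\frac{\zeta\nu}{1-\zeta}\right)^m .
\]
Summing the series,
\[
\Phi(\xi,\zeta)\le\frac{\xi\zeta\,(2-\xi-\zeta)}{(1-\xi)\big((1-\zeta)^2+\xi\zeta\big)} .
\]
For $\zeta=4/9$ and $0<\xi\le4/9$ this yields
\[
\frac{\zeta}{\xi}\,\Phi(\xi,\zeta)\le\frac{224/9-16\xi}{25+11\xi-36\xi^2}\le\frac{224/9-16\xi}{25-5\xi}\le\frac{224}{225}.
\]
Hence $B_{n+1}\le\Phi(\frac49B_n,\frac49)\le\frac{224}{225}B_n$. $\square$

\section{Conclusion.}
\label{concl}

For optimal decoding on symmetric channels, the intersection of the no-error phases of all recursive encoders is exactly the region $2yz\le1-z$. Large excitations may bring the transition below the local stability threshold of a given encoder. They cannot bring it below that of the accumulator.

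For the iterative algorithm our answer is incomplete. Take $y=z$, and consider the infimum of its threshold over all recursive encoders. Theorems \ref{T3} and \ref{T6} place this infimum in $[3-2\sqrt2,\,1/2]$ on the gaussian channel, and in $[4/9,\,1/2]$ on the erasure channel. We conjecture that it equals $1/2$ in both cases. We have also not determined the best constant $z_1$ in Theorem \ref{T5}; the one given by our proof is very close to $1/2$.

\appendix

\section{Three elementary lemmas.}
\label{appA}

\noindent{\it Proof of Lemma \ref{parity}.}
Let $F_k^c$ be the part of $F^c$ with $v_1=\dots=v_k=0$. We show by downward induction on $k$ that
\[
F_k^{c+1}\ge z^kR_{m-k}F_k^c .
\]
The case $k=m$ is trivial, and the case $k=0$ is the lemma. Assume the inequality for some $k\ge1$. Write $R=R_{m-k}$, $P=z^{-k}F_k^{c+1}$ and $Q=F_k^c$, so that $P\ge RQ$. Separating the terms with $v_k=1$ and using the hypothesis on $f$, we find
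\[
F_{k-1}^{c+1}\ge F_k^{c+1}+tz^kF_k^c=z^k(P+tQ),\qquad
F_{k-1}^c\le F_k^c+tz^{-k}F_k^{c+1}=Q+tP .
\]
Moreover
\[
(P+tQ)(1+tR)-(Q+tP)(R+t)=(1-t^2)(P-RQ)\ge0 .
\]
Thus $F_{k-1}^{c+1}\ge z^{k-1}\varphi(R)F_{k-1}^c$, as required. $\square$

\medskip
\noindent{\it Proof of Lemma \ref{free}.}
Call a site $i$ \emph{$L$-occupied} if it is the order of a polynomial spanned by the bonds of $E$ located in $[i-L,i+L]$. Polynomials of distinct orders are linearly independent. So the number of $L$-occupied sites in $[1,n]$ is at most the number of bonds of $E$ in $[1-L,n+L]$. By translation invariance,
\[
n\,\Pb(0\text{ is $L$-occupied})\le(n+2L)(\xi+\zeta).
\]
Let $n\to\infty$ and then $L\to\infty$. This shows that each site is free for $E$ with probability at least $\nu$.

Being free is a decreasing event. Under a product measure, decreasing events are positively correlated (Harris' inequality \cite{Harris}). Hence $\Pb(I\text{ is free for }E)\ge\nu^{|I|}$. Finally, $I$ is free for $E$ if and only if $E\cap A=\varnothing$ and $I$ is free for $E\setminus A$. These two events are independent, and the first has probability $(1-\xi)^{k(A)}(1-\zeta)^{j(A)}$. $\square$

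\medskip
\noindent{\it Proof of Lemma \ref{pairs}.}
Let $\omega$ be the multiplicative order of $x$ modulo $g_1$. As in Ref.~\cite{M}, the series $(1+x^k)S$ is a polynomial exactly when $\omega$ divides $k$. With $s_m=(1+x^{m\omega})S$ we therefore have
\[
M_2(z)=2\sum_{m\ge1}z^{{\rm weight}(s_m)} .
\]
The coefficients of $S$ are eventually periodic with period $\omega$, and are not eventually zero. So they are eventually equal to $1$ on at least $m$ residue classes modulo $m\omega$. On each such class the coefficients of $s_m$ sum to $1$, by telescoping. Thus ${\rm weight}(s_m)\ge m$. If ${\rm weight}(s_1)=1$, then $s_1=1$ and the encoder is an accumulator. Hence ${\rm weight}(s_1)\ge2$, and the bound follows. $\square$

\section{The accumulator beyond its threshold.}
\label{appB}

We prove Theorem \ref{T3}. As in Refs.~\cite{DZ,LU}, the source of errors is a large supply of paths along which the noise is misleading.

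For $S=1/(1+x^m)$ the output $v=Su$ is defined by the constraints $v_i+v_{i-m}+u_i=0$, with $v_i=0$ for $i\le0$. Take the $2N$ constraints of the two chains as vertices, and the $3N$ transmitted bits as edges. The last $m$ outputs of each chain are half-edges. Around a uniform vertex this graph converges locally to the tree in which each vertex has one input edge and two output edges. The neighbourhoods of two independent uniform vertices are asymptotically independent. Hence vertex averages of bounded local functions of the graph and the couplings converge in probability to their expectations on the tree.

For a set $F$ of edges, let $\Lambda(F)$ be the product of their likelihood ratios $e^{-2J}$ or $e^{-2h}$. Let $\partial F$ be the set of vertices of odd degree in $F$, and put $Z_\Sigma=\sum_{\partial F=\Sigma}\Lambda(F)$. Then $Z_\varnothing=Z$. The ratio $Z_\Sigma/Z$ is the likelihood ratio between sending a uniform word of the coset with syndrome $\Sigma$ and sending a uniform codeword. By the symmetry of the channels, its law is the same for every transmitted codeword. Therefore
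\begin{equation}\label{coset}
\E[Z_\Sigma/Z]\le1 .
\end{equation}

A \emph{step} is a path made of one input edge followed by between $1$ and $K$ output edges. Since $\theta>1$, we can fix $K$ with $\theta_K\equiv2y(z+\dots+z^K)>1$. A \emph{segment} consists of $\ell$ consecutive steps, and is \emph{good} if its $\Lambda$ is at least $1$. On the tree, the sum of $\E\sqrt\Lambda$ over the segments leaving a vertex is $\theta_K^\ell$.

Tilt the law of the couplings on a segment by $\sqrt\Lambda/\E\sqrt\Lambda$. By channel symmetry, $\log\Lambda$ becomes a sum of at most $(K+1)\ell$ independent symmetric variables with exponential tails. By Chebyshev's inequality it lies in $[0,C\sqrt\ell]$ with tilted probability at least $1/4$, where $C$ does not depend on $\ell$. So
\[
\Pb(\Lambda\ge1)\ge\tfrac14e^{-C\sqrt\ell/2}\,\E\sqrt\Lambda .
\]
We can thus fix $\ell$ such that the mean number $\mu$ of good segments leaving a vertex exceeds $1$.

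A \emph{good path} is an oriented self-avoiding path made of $n$ good segments. The constants $c,C$ below are independent of $n$ and $N$. On the tree, the numbers of good paths of successive lengths leaving a vertex form a Galton--Watson process with bounded offspring of mean $\mu$. The same is true for paths followed backwards. In either process, generation $i$ has mean $\mu^i$ and second moment at most $C\mu^{2i}$.

Let $Q_a$ be the number of good paths through the vertex $a$. There are at most $Cn$ choices for a segment containing $a$ together with its position in the path. Given this choice, the forward and backward continuations lie in disjoint subtrees and are independent. Hence $\E Q_a^2\le Cn^2\mu^{2n}$ on the tree. For fixed $n$, with probability tending to one, the finite graph therefore has at least $N\mu^n$ good paths and satisfies
\[
\sum_aQ_a^2\le CNn^2\mu^{2n}.
\]

On this event, by Cauchy--Schwarz, a set of at most $N/(4Cn^2)$ vertices meets at most $N\mu^n/2$ good paths. Each good path has $O(n)$ vertices. For a small $c>0$ we can then choose $q=\lfloor cN/n^3\rfloor$ vertex-disjoint good paths one after another, with at least $N\mu^n/2$ choices each time. Their union $F$ has $\Lambda(F)\ge1$ and $|\partial F|=2q$. It determines the paths up to order and orientation, that is, up to $2^qq!\le(2q)^q$ possibilities. Thus
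\[
\sum_{|\Sigma|=2q}Z_\Sigma\ge\left(\frac{N\mu^n}{4q}\right)^q .
\]
By (\ref{coset}) and Markov's inequality, the left side is at most $N\binom{2N}{2q}Z\le N(eN/q)^{2q}Z$ with probability at least $1-1/N$. So, with probability tending to one,
\[
Z\ge\frac1N\left(\frac{q\mu^n}{4e^2N}\right)^q .
\]
Fix $n$ with $c\mu^n/n^3>8e^2$. Since $Z\ge1$ always, we conclude that $\liminf_N N^{-1}\E\log Z>0$. But $1/Z$ is the posterior probability of the transmitted word, so $\E\log Z$ is the conditional entropy of the message. By Fano's inequality this is at most $NH(P_b)$. $\square$

\section{The large $N$ limit of the algorithm.}
\label{appC}

We prove Lemma \ref{DE}. Write the configurations of a chain as $(g_1G,g_2G)$, and take $r$ consecutive coefficients of $G$ as the state. The ratio (\ref{ext}) is a quotient of two bilinear forms, with nonnegative coefficients, in a left vector and a right vector. These vectors are obtained from boundary vectors by applying nonnegative transfer matrices. Their components on the zero state are always positive.

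Call $r$ consecutive sites a \emph{regular block} if all their weights lie in $(1/B,B)$. Any two states are joined by exactly one path of length $r$. So the transfer matrix of a regular block has all its entries in $[B^{-2r},B^{2r}]$.

The Hilbert distance of two nonzero nonnegative vectors $a,a'$ is the infimum of $\log(c_2/c_1)$ over the positive $c_1,c_2$ with $c_1a\le a'\le c_2a$. A nonnegative matrix does not increase it. The matrix of a regular block brings any two such vectors within a bounded distance. By Birkhoff's theorem \cite{Birkhoff}, it also contracts finite distances by a factor less than $1$. Both constants depend only on $B$ and $r$. For every $\varepsilon>0$ there is therefore an $m$ with the following property:
\begin{quote}
$(*)$ If each of $[-L,-1]$ and $[1,L]$ contains $m$ disjoint regular blocks, then the ratio at $0$ on any larger window, or on any finite chain containing this window, lies in $[e^{-\varepsilon}Y_L,\,e^{\varepsilon}Y_L]$.
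\end{quote}

Since $\rho$ is uniform, the two matched chains converge locally, around a uniform site, to a tree of infinite chains. In this tree every site is matched to a site of another chain. Each matched pair carries a $J$, each site carries an $h$, and all of them are independent. Couple the finite system with the tree so that every fixed neighbourhood, with its couplings, agrees with probability tending to one.

We construct the messages on the tree by induction on $n$, with three properties.
\begin{enumerate}
\item The message emitted at a site depends only on the couplings on its own side of the matching edge at that site.
\item Its law does not depend on the site. It is finite, and it is positive with positive probability.
\item The corresponding message of the finite system converges to it in probability.
\end{enumerate}
These are clear for $n=0$. Assume them at time $n$. The bond weights on a chain of the tree are then independent, with one law for each type of bond. Since $y,z>0$, they lie in $(1/B,B)$ with positive probability when $B$ is large. Almost surely there are infinitely many regular blocks on both sides of a given site. By $(*)$, $Y_L$ converges to a finite limit, which we take as the message at time $n+1$. It has the first property. It is positive whenever all the bonds of the excitation $(g_1,g_2)$ have positive weight, so it has the second.

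For the third property, choose $L$ such that the hypothesis of $(*)$ holds on the tree with probability at least $1-\varepsilon$. This hypothesis is an open condition on the weights in the window. Moreover $Y_L$ is a continuous function of these weights, since its denominator is at least $1$. The weights of the finite system converge in probability by the induction hypothesis. Apply $(*)$ to both systems, let $N\to\infty$, and then let $\varepsilon\to0$. This completes the induction.

The two messages and the coupling attached to a matching edge of the tree are independent, by the first property. This gives the remaining assertion of the lemma. $\square$

\begin{thebibliography}{99}

\bibitem{Berrou} C. Berrou, A. Glavieux and P. Thitimajshima, Near Shannon limit error-correcting coding and decoding: turbo-codes, Proc. IEEE ICC (1993), 1064--1070.

\bibitem{MS} A. Montanari and N. Sourlas, The statistical mechanics of turbo codes, Eur. Phys. J. B {\bf 18} (2000); cond-mat/9909018.

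\bibitem{M} A. Montanari, Turbo codes: the phase transition, Eur. Phys. J. B {\bf 18} (2000).

\bibitem{JM} H. Jin and R. J. McEliece, Coding theorems for turbo code ensembles, IEEE Trans. Inform. Theory {\bf 48} (2002), 1451--1461.

\bibitem{KU} N. Kahale and R. Urbanke, On the minimum distance of parallel and serially concatenated codes, Proc. IEEE ISIT (1998).

\bibitem{DJM} D. Divsalar, H. Jin and R. J. McEliece, Coding theorems for ``turbo-like'' codes, Proc. 36th Allerton Conference (1998).

\bibitem{STU} I. Sason, E. Telatar and R. Urbanke, On the asymptotic input-output weight distributions and thresholds of convolutional and turbo-like encoders, IEEE Trans. Inform. Theory {\bf 48} (2002).

\bibitem{RU} T. Richardson and R. Urbanke, {\it Modern Coding Theory}, Cambridge University Press (2008), Chapter 6.

\bibitem{Bhat} A sharp Bhattacharyya entropy inequality for binary linear codes, arXiv:2612.21208 (2026).

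\bibitem{DZ} L. Decreusefond and G. Z\'emor, On the error-correcting capabilities of cycle codes of graphs, Combin. Probab. Comput. {\bf 6} (1997), 27--38.

\bibitem{LU} W. Liu and R. Urbanke, The stability of low-density parity-check codes and some of its consequences, arXiv:2009.08640 (2020).

\bibitem{EST} P. Easo, F. Severo and V. Tassion, Counting minimal cutsets and $p_c<1$, preprint (2024).

\bibitem{Harris} T. E. Harris, A lower bound for the critical probability in a certain percolation process, Proc. Cambridge Philos. Soc. {\bf 56} (1960), 13--20.

\bibitem{Birkhoff} G. Birkhoff, Extensions of Jentzsch's theorem, Trans. Amer. Math. Soc. {\bf 85} (1957), 219--227.

\end{thebibliography}

\end{document}
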